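# Certifying Generalization via Per-Batch Perturbations: The √m Law of m-Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness predicts generalization better when each batch of $m$ examples receives its own worst-case weight perturbation than when all $n$ examples share one. The PAC-Bayes theory of sharpness gives the opposite order and prefers random perturbations to both. Finding a bound that reflects the observed order has been an open problem. We solve it for algorithms whose output moves by at most $\beta$ when one example is replaced. For any model and any bounded loss, the risk is at most the per-batch perturbed training loss at radius $\rho\ge4\beta\sqrt m$, plus $O\big(\beta\log(e/\zeta)/\rho+\sqrt{\log(e/\zeta)/n}\big)$, with probability $1-\zeta$. The remainder depends on neither $m$ nor the dimension, and stability is needed only near the observed dataset. The radius and the tail are both optimal. For $1\ll m\ll n$, the worst-case expected gap converges to exactly $(1-\rho^2/(m\beta^2))_+$. For quasi-convex losses, a batch size independent of $n$ is optimal up to constants, shared perturbations can miss overfitting that this batch size detects, and random perturbations admit no dimension-free bound.

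## 1. Introduction

Sharpness Aware Minimization (SAM) (Foret et al., 2021) evaluates a model by its largest training loss in a ball of radius $\rho$ around the weights. In practice the maximization is done separately on batches of $m$ examples, and the resulting increase in loss is called *$m$-sharpness*. Foret et al. observed that small $m$ gives both better models and a better predictor of the generalization gap. Their theorem concerns $m=n$, and they left the explanation to future work.

Later theory has followed three routes. (i) PAC-Bayes and covering arguments bound the risk using a random or shared perturbation (Foret et al., 2021; Wu et al., 2020; Norton & Royset, 2023). (ii) Studies of implicit bias show that $m$ changes the trajectory of SAM (Andriushchenko & Flammarion, 2022; Wen et al., 2023; Luo et al., 2025). (iii) Counterexamples show that flatness alone does not ensure generalization (Dinh et al., 2017; Schliserman et al., 2025).

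**Motivation.** Andriushchenko & Flammarion (2022, Section 3) identified the difficulty. The PAC-Bayes bound is proved for random perturbations. Passing to a shared worst-case perturbation weakens it, and passing to per-batch perturbations weakens it again. It therefore ranks last the choice that works best. They note that one would expect at least the relative tightness of the bounds to give the right ranking.

Our starting point is the `FedSAM` objective of Qu et al. (2022), in which every client perturbs the common model in its own direction. We treat a batch as a client and use its perturbation to move to a model trained *without that batch*. At that model, the batch is a test set. Different batches need different directions, so the perturbations must be separate and worst-case. Smaller batches need shorter moves, which is the advantage of small $m$.

**Contributions.**

(1) We bound the risk by $m$-sharpness for arbitrary models and bounded losses, with no dependence on the dimension and no dependence on $m$ in the remainder (Theorem 3.1).

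(2) We prove that the critical radius has order $\beta\sqrt m$, find the exact transition curve for $1\ll m\ll n$, and determine the tail exponent up to constants (Theorems 3.5 and 3.6). Without any stability assumption, we show that the worst expected gap over all losses equals the value of an unlearning problem (Theorem 3.7).

(3) We derive the requested ranking of small-batch, shared and random perturbations (Theorems 4.1 and 4.2).

**Related work.** Stability bounds were developed by Bousquet & Elisseeff (2002) and sharpened by Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026a) removed the last logarithm, and Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b) proved matching lower bounds. These results concern stability of the loss on all datasets. Remark 3.3 compares them with ours.

Liu et al. (2017) introduced argument stability. They showed that the output concentrates in a ball of radius about $\beta\sqrt n$ and deduced bounds for Lipschitz losses. This is the scale of our case $m=n$. Wei & Ma (2020) use per-example perturbations in norm-based bounds for networks. Qu et al. (2022) prove a spectral-norm bound for `FedSAM` and do not study how many examples should share a perturbation.

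Our proof combines region growing (Leighton & Rao, 1999), the Markov type of Hilbert space (Ball, 1992), and an inequality behind the quantum union bound (Gao, 2015; O'Donnell & Venkateswaran, 2022). We prove the forms that we need. Our tail lower bound uses a unique extreme feature, as does that of Dewasurendra (2026).

## 2. Preliminaries and Proposed Certificate

### 2.1 Learning Problem

The dataset $S=(\xi_1,\dots,\xi_n)$ is drawn i.i.d. from a distribution $\mathcal D$ on a set $\mathcal Z$. We take $\mathcal Z$ finite to avoid measurability questions; no upper bound depends on its size. An algorithm is a map $w:\mathcal Z^n\to\mathbb R^d$. For a randomized algorithm, condition on the seed. The risk of $v\in\mathbb R^d$ is $F(v)=\mathbb E_{\xi\sim\mathcal D}\,\ell(v,\xi)$. We write $\|\cdot\|$ for the Euclidean norm and $d_H$ for the Hamming distance between datasets.

### 2.2 Per-Batch Perturbations

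For $m\le n$ and a batch $B=(i_1,\dots,i_m)$, define
$$
\phi_\rho(S,B)=\sup_{\|\delta\|\le\rho}\frac1m\sum_{t=1}^m\ell\big(w(S)+\delta,\xi_{i_t}\big),\qquad M_{m,\rho}(S)=\mathbb E_B\,\phi_\rho(S,B),
$$
where $B$ is sampled uniformly without replacement. We write $\bar M_{m,\rho}$ when it is sampled with replacement.

The certificate $M_{m,\rho}$ is the training loss plus the $m$-sharpness. For $m=n$ it is the SAM objective. When $m$ divides $n$, it is the `FedSAM` objective averaged over random splits of the data into $n/m$ clients. We study the gap
$$
\Delta_{m,\rho}(S)=F(w(S))-M_{m,\rho}(S).
$$

**Remark 2.1.** Suppose that replacing one example moves $w$ by at most $\beta$. Form $S'$ by redrawing the entries in $B$. The original batch is independent of $w(S')$, and the Efron–Stein inequality gives $\mathbb E\|w(S)-w(S')\|^2\le m\beta^2$. Using $\delta=w(S')-w(S)$ whenever it is feasible yields $\mathbb E\Delta_{m,\rho}\le m\beta^2/\rho^2$.

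This suggests the scale $\beta\sqrt m$, but it leaves a constant error at that scale and holds only in expectation. To remove both defects, we will resample inside a neighborhood of the datasets on which the certificate fails.

## 3. Theoretical Analysis

**Assumption 1** (Bounded loss). The loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ is Borel.

**Assumption 2** (Argument stability). $\|w(x)-w(x')\|\le\beta$ whenever $d_H(x,x')=1$.

Assumption 1 is in force throughout. It allows the zero–one loss of any network, and $\ell$ need not be the loss used in training. Our main theorem needs only a local form of Assumption 2, based on the sensitivity at distance $K$ of Nissim et al. (2007):
$$
\beta_K(S)=\max\big\{\|w(x)-w(x')\|:\ d_H(x,S)\le K,\ d_H(x,x')\le1\big\}.
$$

### 3.1 Generalization Bounds for m-Sharpness

The next two results are proved in Appendix B.

**Theorem 3.1.** *Let $w$ be any algorithm. Fix $\beta>0$, $\zeta\in(0,1)$, an integer $K\ge1$ and $r>\beta\sqrt{\kappa m}$, where $\kappa=2$. Put $\rho=r+2K\beta$. With probability at least $1-\zeta$, either $\beta_K(S)>\beta$ or*
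$$
F(w(S))\le M_{m,\rho}(S)+\Big(1-\frac{\kappa m\beta^2}{r^2}\Big)^{-1}\Big(\frac{\log(1/\zeta)}{K}+\frac Kn+\frac{2\beta}{r}\Big).\tag{1}
$$
*The same statement holds for $\bar M_{m,\rho}$ with $\kappa=1$.*

**Corollary 3.2.** *Let Assumption 2 hold, let $\rho\ge4\beta\sqrt m$, and put $\Lambda=\log(e/\zeta)$. With probability at least $1-\zeta$,*
$$
F(w(S))\le M_{m,\rho}(S)+\frac{16\beta\Lambda}{\rho}+6\sqrt{\frac\Lambda n}.
$$

**Remark 3.3.** Nguyen-Cung & Nguyen (2026a) show that a $\gamma$-uniformly stable loss in $[0,1]$ has generalization gap $O(\gamma\Lambda+\sqrt{\Lambda/n})$. Applied to the Lipschitz envelope $\sup_\delta\{\ell(v+\delta,\xi)-\|\delta\|/\rho\}$, this gives the case $m=1$ of Corollary 3.2 up to constants.

For larger $m$, the same reduction treats batches as examples and gives the remainder $O(m\beta\Lambda/\rho+\sqrt{m\Lambda/n})$. This requires $\rho\gg m\beta$ and is vacuous for $m=n$. Corollary 3.2 removes $m$ from both terms. In addition, Theorem 3.1 requires stability only within $K$ replacements of the observed data, and $K$ may be much smaller than $m$.

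**Remark 3.4.** Assumption 2 holds for strongly convex regularized minimization of convex Lipschitz losses (Bousquet & Elisseeff, 2002). It can also hold without convexity. Suppose each $\xi_i$ is a client's dataset, and $w$ adds to a fixed initial model the average of $n$ separately computed local updates of norm at most $R$. Then $\beta=2R/n$, whatever the network and the local optimizer.

### 3.2 Lower Bounds and the Critical Radius

Let $\Gamma_{n,m}(\theta)$ be the supremum of $\mathbb E\Delta_{m,\rho}$ at radius $\rho=\beta\sqrt{\theta m}$, over all problems satisfying Assumptions 1 and 2. By scaling, it does not depend on $\beta$. The proofs for this subsection are in Appendix C.

**Theorem 3.5.** *Fix $\theta>0$. For all $m\le n$, we have $\Gamma_{n,m}(\theta)\ge(1-\theta)_+$. Along every sequence with $m\to\infty$, we have $\limsup\Gamma_{n,m}(\theta)\le(1-\theta/2)_+$. If also $m/n\to0$, then*
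$$
\Gamma_{n,m}(\theta)\to(1-\theta)_+ .
$$

Below the radius $\beta\sqrt m$, no amount of data makes the certificate valid. Above a constant multiple of it, Corollary 3.2 has the optimal tail.

**Theorem 3.6.** *Let $0<\varepsilon\le1/32$, $n\ge\varepsilon^{-2}$ and $\rho\ge4\beta\sqrt m$. Put $\Lambda_*=\min\{\varepsilon\rho/\beta,\ n\varepsilon^2\}$. Taking the supremum over the same problems,*
$$
e^{-9-1024\Lambda_*}\le\sup\,\mathbb P(\Delta_{m,\rho}\ge\varepsilon)\le e^{1-\Lambda_*/144}.
$$

### 3.3 Characterization without Stability

Some insensitivity to the batch is necessary for each individual algorithm. A *forgetting rule* maps $(S,B)$ to a finitely supported random point $v$ with $\|v-w(S)\|\le\rho$. Let $t$ be uniform on $[m]$ and let $\xi'\sim\mathcal D$, both independent of everything else. The following identity is proved in Appendix D.

**Theorem 3.7.** *For every algorithm $w$, distribution $\mathcal D$, batch size $m$ and radius $\rho$,*
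$$
\max_{\ell}\ \mathbb E\Delta_{m,\rho}=\min_{\text{rules}}\ \mathrm{TV}\Big(\mathrm{law}\big(w(S),\xi'\big),\ \mathrm{law}\big(v,\xi_{i_t}\big)\Big).
$$

Thus the certificate bounds the expected risk for all losses exactly when a move of length $\rho$ can make a batch member look like a fresh test point.

## 4. Ranking of Perturbation Schemes

At a fixed radius, $M_{m,\rho}$ is nonincreasing in $m$ (Lemma A.2), which is why earlier bounds favor large batches. The comparison changes when each batch size is given the radius that it needs.

### 4.1 Choice of the Batch Size

Fix $m_0\le n$ and put
$$
\rho_m=4\beta\sqrt{\max\{m,m_0\}}.
$$
For every $m$, Corollary 3.2 at radius $\rho_m$ has remainder at most $\varepsilon=10\Lambda/\sqrt{m_0}$. When $\varepsilon$ and $\zeta$ are below absolute constants, the lower bounds of Appendix C show that $\rho_m$ is the smallest radius with this guarantee, up to a constant factor. It remains to compare the leading terms. The proofs are in Appendix E.

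**Theorem 4.1.** *Suppose that each $\ell(\cdot,\xi)$ is quasi-convex. For all $S$, $\rho>0$ and $m_0,m\in[n]$,*
$$
M_{m_0,\rho}(S)\le22\,M_{m,\,2\rho\sqrt{\lceil m/m_0\rceil}}(S).
$$
*In particular, $M_{m_0,\rho_{m_0}}\le22\,M_{m,3\rho_m}$ for every $m$.*

Quasi-convex losses include truncated convex losses and the zero–one loss of linear classifiers. For these losses, the batch size $m_0\asymp(\Lambda/\varepsilon)^2$ gives the best certificate on every dataset, up to constants in value and radius. This batch size depends on neither $n$ nor $d$.

### 4.2 Shared and Random Perturbations

**Theorem 4.2.** *For all $m_0\le n$, $\beta>0$ and integers $J\ge1$, there are a distribution, an algorithm satisfying Assumption 2, and quasi-convex losses $\ell^{\rm good},\ell^{\rm bad}$ with the following properties.*

1. *The risks of $w(S)$ are $0$ and at least $1-n/J$, respectively, and $M^{\rm good}_{m_0,\rho_{m_0}}=0$.*
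2. *With probability at least $1-n^2/J$, for all $m$ and all $\rho$,*
$$|M^{\rm good}_{m,\rho}-M^{\rm bad}_{m,\rho}|\le50\,m_0/m.$$
3. *For the zero–one loss of a linear classifier, the same algorithm has risk at least $1-n/J$. Yet every random $\delta$ independent of $S$ with $\mathbb E\|\delta\|^2\le\rho^2$ gives expected perturbed training loss at most $2\rho^2/(J\beta^2)$.*

**Remark 4.3.** Take $1\ll m_0\ll n$ and let $J\to\infty$. Batch size $m_0$ certifies that the good problem has small risk. Shared sharpness is nearly identical on the two problems at every radius, although their risks are $0$ and almost $1$. A shared perturbation still gives a valid bound at radius $4\beta\sqrt n$. A data-independent random perturbation gives no dimension-free bound at any radius. This is the order sought by Andriushchenko & Flammarion (2022).

## 5. Conclusion

Giving each batch its own perturbation lets it act as its own test set. For argument-stable algorithms this requires a radius of order $\beta\sqrt m$, and it yields a dimension-free bound with an optimal tail that favors small batches.

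Our results concern exactly maximized $m$-sharpness as a certificate. They do not show that SAM training is stable or that it finds a small certificate. When $m$ is proportional to $n$, we locate the critical radius only between $\beta\sqrt m$ and $\beta\sqrt{2m}$.

## A. Preliminary Lemmas

**Lemma A.1** (Products of projections). *For orthogonal projections $\Pi_1,\dots,\Pi_m$ on a real Hilbert space and any vector $f$,*
$$
\langle f,\ f-\Pi_m\cdots\Pi_1f\rangle\le2\sum_{t=1}^m\|(I-\Pi_t)f\|^2 .
$$

*Proof.* Put $Q_t=I-\Pi_t$, $f_0=f$ and $f_t=\Pi_tf_{t-1}$. Let $x=\langle f,f-f_m\rangle\ge0$ and $a=\sum_t\|Q_tf\|^2$. Then
$$
x\overset{(a)}=\sum_t\langle Q_tf,Q_tf_{t-1}\rangle\overset{(b)}\le\sqrt{a\,(\|f\|^2-\|f_m\|^2)}\overset{(c)}\le\sqrt{2ax}.
$$
Here (a) uses $f-f_m=\sum_tQ_tf_{t-1}$. Step (b) uses Cauchy–Schwarz and $\|Q_tf_{t-1}\|^2=\|f_{t-1}\|^2-\|f_t\|^2$. Step (c) uses $\|f\|^2-\|f_m\|^2=2x-\|f-f_m\|^2$. Hence $x\le2a$. $\square$

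**Lemma A.2** (Batch sampling). *Fix $S$ and $\rho$.*

1. *If $m'\le m$, then $\frac{m'}mM_{m',\rho}\le M_{m,\rho}\le M_{m',\rho}$.*
2. *$|M_{m,\rho}-\bar M_{m,\rho}|\le m/(2n)$.*
3. *Under either sampling scheme, $\mathrm{Var}_B\,\phi_\rho(S,B)\le1/(4m)$.*

*Proof.* (1) For the first inequality, drop the last $m-m'$ losses, which are nonnegative. For the second, write a batch average as the mean of the averages over its sub-batches of size $m'$, and move the supremum inside.

For the other parts, note that $\phi_\rho$ is symmetric in the indices and changes by at most $1/m$ when one index changes.

(2) Given independent uniform $i_1,\dots,i_m$, set $j_t=i_t$ unless $i_t\in\{j_1,\dots,j_{t-1}\}$. In that case draw $j_t$ uniformly from the unused indices. Then $(j_t)$ is a sample without replacement and $\mathbb P(j_t\ne i_t)=(t-1)/n$. Sum over $t$ and divide by $m$.

(3) Reveal the indices one at a time. Given the first $t-1$, any two choices $a,b$ for $i_t$ have completions that can be coupled so that the unordered batches differ in at most one element. With replacement, use the same remaining indices. Without replacement, apply the transposition of $a$ and $b$. Each increment of the Doob martingale therefore lies conditionally in an interval of length $1/m$, and has variance at most $1/(4m^2)$. $\square$

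**Lemma A.3** (Binomial tails). *Let $T(t)=\mathbb P(\mathrm{Bin}(n,1/2)\ge t)$, $0<\varepsilon\le1/32$ and $n\ge\varepsilon^{-2}$. For integers $0\le t\le n/2+3\varepsilon n$, we have $T(t+1)\ge e^{-128\varepsilon}T(t)$.*

*Proof.* Let $p_s$ denote the point masses. If $s+1\le n/2+4\varepsilon n$, then
$$
\frac{p_{s+1}}{p_s}=\frac{n-s}{s+1}\ge\frac{1-8\varepsilon}{1+8\varepsilon}\ge1-16\varepsilon.
$$
Put $h=\lfloor1/(32\varepsilon)\rfloor$, so that $1/(64\varepsilon)\le h\le\varepsilon n$. For $1\le j\le h$ we get $p_{t+j}\ge(1-16\varepsilon j)p_t\ge p_t/2$. Thus $p_t\le128\varepsilon\,T(t+1)$, and $T(t)\le(1+128\varepsilon)T(t+1)$. $\square$

## B. Generalization Analysis

### B.1 Description of the Coupling and Key Lemmas

We treat the two sampling schemes together and write $M$ for the corresponding certificate. We may assume that $\mathcal D$ has full support, since removing null points can only decrease $\beta_K$. Let $\varepsilon$ be the remainder in (1), put $\lambda=\log(1/\zeta)/K$, and define
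$$
E=\{x\in\mathcal Z^n:\ \beta_K(x)\le\beta,\ \ F(w(x))-M(x)>\varepsilon\}.
$$
Suppose, for a contradiction, that $\mathbb P(E)>\zeta$.

Let $E_k=\{x:d_H(x,E)\le k\}$. The product of the ratios $\mathbb P(E_{k-1})/\mathbb P(E_k)$ over $k\in[K]$ is at least $\zeta$. Hence one ratio is at least $\zeta^{1/K}\ge1-\lambda$. For this $k$, put
$$
A=E_k,\qquad A^\circ=E_{k-1},\qquad\mu=\mathcal D^n(\,\cdot\mid A).
$$
Then $\mu(A^\circ)\ge1-\lambda$. Every neighbor of a point of $A^\circ$ lies in $A$. At such a point, the $\mu$-conditional law of any one entry given the others is therefore exactly $\mathcal D$.

For $x\in A$, fix a nearest point $\pi(x)\in E$. Since $d_H(x,\pi(x))\le K$ and $\beta_K(\pi(x))\le\beta$,
$$
\|w(x)-w(\pi(x))\|\le K\beta,\qquad\|w(x)-w(x')\|\le\beta\quad\text{if }d_H(x,x')\le1.\tag{2}
$$

> **Algorithm 1: Confined resampling.**
>
> Independently draw $X_0\sim\mu$, the batch $B=(i_1,\dots,i_m)$, and $\xi'_1,\dots,\xi'_m\sim\mathcal D$.
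>
> For $t=1,\dots,m$, obtain $X_t$ by overwriting entry $i_t$ of $X_{t-1}$:
> - if $X_{t-1}\in A^\circ$, write $\xi'_t$;
> - otherwise, use new randomness to draw it from its $\mu$-conditional law given the other entries.
>
> Output $v_0=w(\pi(X_0))$ and $v_m=w(\pi(X_m))$.

In both cases, step $t$ is a Gibbs update of coordinate $i_t$ for $\mu$. Its transition operator is $\Pi_{i_t}$, where $\Pi_if=\mathbb E_\mu[f\mid x_{-i}]$ is an orthogonal projection on $L^2(\mu;\mathbb R^d)$.

**Lemma B.1** (Symmetry). *Each $X_t$ has law $\mu$ and is independent of $B$. The pair $(X_0,X_m)$ is exchangeable.*

*Proof.* Each Gibbs update is reversible for $\mu$. Given $B$, every $X_t$ therefore has law $\mu$, and the reversed path has the law of the path driven by $(i_m,\dots,i_1)$. The law of $B$ is invariant under reversal. $\square$

**Lemma B.2** (Bounded displacement). *$\mathbb E\|w(X_m)-w(X_0)\|^2\le\kappa m\beta^2$.*

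*Proof.* Let $f$ be the restriction of $w$ to $A$. If $X\sim\mu$ and $X'$ is its Gibbs update at coordinate $i$, then (2) gives
$$
\|(I-\Pi_i)f\|_{L^2(\mu)}^2=\tfrac12\mathbb E\|f(X)-f(X')\|^2\le\beta^2/2.
$$
By stationarity,
$$
\mathbb E\big[\|f(X_m)-f(X_0)\|^2\mid B\big]=2\langle f,\ f-\Pi_{i_1}\cdots\Pi_{i_m}f\rangle .
$$
Lemma A.1 bounds this by $2m\beta^2$, which proves the case $\kappa=2$.

With replacement, averaging over $B$ gives $2\langle f,(I-\bar\Pi^m)f\rangle$, where $\bar\Pi=\frac1n\sum_i\Pi_i$. This operator is self-adjoint with spectrum in $[0,1]$, so $I-\bar\Pi^m\preceq m(I-\bar\Pi)$. Since $\langle f,(I-\bar\Pi)f\rangle\le\beta^2/2$, the bound is $m\beta^2$. $\square$

**Lemma B.3** (The batch is nearly a test set). *There are random variables $U$ and $H\ge0$ such that*
$$
\frac1m\sum_{t=1}^m\ell\big(v_0,\pi(X_m)_{i_t}\big)\ge F(v_0)+U-H,
$$
*with $\mathbb EU=0$ and $\mathbb EH\le\lambda+K/n$. Moreover, $\mathbb EU^2\le1/(4m)$ without replacement and $\mathbb EU^2\le1/(2m)$ with replacement.*

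*Proof.* Let $t^*=\max\{s:i_s=i_t\}$, which is a function of $B$. Define
$$
U=\frac1m\sum_t\ell(v_0,\xi'_{t^*})-F(v_0),\qquad H=\frac1m\,\#\{t:\pi(X_m)_{i_t}\ne\xi'_{t^*}\}.
$$
The inequality follows from $0\le\ell\le1$.

If $t$ is counted in $H$, then either $X_{t^*-1}\notin A^\circ$, or $\pi(X_m)$ and $X_m$ differ at $i_t$. Given $B$, the first event has probability at most $\lambda$ by Lemma B.1. The second has probability at most $K/n$, because $i_t$ is uniform and independent of $X_m$.

Given $(X_0,B)$, the variable $U$ has mean zero and variance at most $\#\{(s,t):i_s=i_t\}/(4m^2)$. The count is $m$ without replacement. With replacement, its mean is $m+m(m-1)/n\le2m$. $\square$

### B.2 Proof of Theorem 3.1

Let $G=\{\|w(X_m)-w(X_0)\|\le r\}$. By Lemma B.2,
$$
\mathbb P(G^c)\le q:=\kappa m\beta^2/r^2<1.
$$
On $G$, (2) gives $\|v_0-v_m\|\le r+2K\beta=\rho$. Thus $v_0-v_m$ is a feasible perturbation for the dataset $\pi(X_m)$.

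Put $V=\phi_\rho(\pi(X_m),B)-M(\pi(X_m))$. Since $X_m$ is independent of $B$, Lemma A.2 gives $\mathbb EV=0$ and $\mathbb EV^2\le1/(4m)$. On $G$,
$$
\varepsilon\overset{(a)}<F(v_m)-\phi_\rho(\pi(X_m),B)+V\overset{(b)}\le F(v_m)-F(v_0)+V-U+H,
$$
where (a) holds because $\pi(X_m)\in E$, and (b) uses the feasible perturbation and Lemma B.3. Multiplying by $\mathbf 1_G$ and taking expectations gives
$$
\begin{aligned}
\varepsilon(1-q)&\overset{(c)}<\mathbb E[(V-U)\mathbf 1_G]+\mathbb EH\\
&\overset{(d)}\le\big(\|U\|_{L^2}+\|V\|_{L^2}\big)\sqrt q+\lambda+\frac Kn\\
&\overset{(e)}\le\frac{2\beta}r+\lambda+\frac Kn .
\end{aligned}
$$
In (c), the term $\mathbb E[(F(v_m)-F(v_0))\mathbf 1_G]$ vanishes because $(X_0,X_m)$ is exchangeable and $G$ is symmetric. In (d), we use $\mathbb E[(V-U)\mathbf 1_G]=-\mathbb E[(V-U)\mathbf 1_{G^c}]$ and Cauchy–Schwarz. In (e), the first term is at most $\sqrt2\,\beta/r$ without replacement and $(\frac12+\frac1{\sqrt2})\beta/r$ with replacement.

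The last line equals $\varepsilon(1-q)$, a contradiction. Hence $\mathbb P(E)\le\zeta$. $\square$

### B.3 Proof of Corollary 3.2

Take $K=\min\{\lfloor\rho/(4\beta)\rfloor,\lceil\sqrt{n\Lambda}\rceil\}\ge1$ and $r=\rho-2K\beta\ge\rho/2$. Then $2m\beta^2/r^2\le1/2$, and
$$
\frac{\log(1/\zeta)}K\le\frac{8\beta(\Lambda-1)}\rho+\sqrt{\frac\Lambda n},\qquad\frac Kn\le2\sqrt{\frac\Lambda n},\qquad\frac{2\beta}r\le\frac{4\beta}\rho .
$$
Substitute these into (1). $\square$

## C. Lower Bounds

### C.1 Proof of Theorem 3.5

*Lower bound.* Let $\mathcal D$ be uniform on $[J]$. In $\mathbb R^{J+1}$ with basis $e_0,\dots,e_J$, define
$$
w(S)=\frac\beta{\sqrt2}\sum_{i=1}^ne_{\xi_i}.\tag{3}
$$
This algorithm satisfies Assumption 2. Let $W$ be its range, and set $\ell(v,\xi)=\mathbf 1\{v\in W,\ v_\xi=0\}$. Then $F(w(S))\ge1-n/J$.

With probability at least $1-n^2/J$, the examples are distinct. On this event, suppose that $v\in W$ has loss one on $s$ of them. The count vectors $c,c'$ of $w(S)$ and $v$ are integer vectors with equal sums, so
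$$
\|c-c'\|_2^2\ge\|c-c'\|_1\ge2s.
$$
Hence $\|v-w(S)\|^2\ge s\beta^2$, and $M_{m,\rho}\le\rho^2/(m\beta^2)=\theta$. Letting $J\to\infty$ gives $\Gamma_{n,m}(\theta)\ge1-\theta$. The zero loss gives $\Gamma_{n,m}(\theta)\ge0$.

*Upper bound.* Take $\kappa=1$ if $m/n\to0$, and $\kappa=2$ otherwise. Fix $0<a<\min\{1,\theta/\kappa\}$. Apply Theorem 3.1 with batch size $m'=\lfloor am\rfloor$ and
$$
K=\lceil m^{1/4}\rceil,\qquad\zeta=1/m,\qquad r=\rho-2K\beta.
$$
Then $\kappa m'\beta^2/r^2\to\kappa a/\theta<1$, so the remainder in (1) tends to zero. Using Lemma A.2(2) when $\kappa=1$, we obtain $\mathbb E\Delta_{m',\rho}\le o(1)$, uniformly over problems. By Lemma A.2(1),
$$
\mathbb E\Delta_{m,\rho}\le\Big(1-\frac{m'}m\Big)\mathbb EF(w(S))+\frac{m'}m\,\mathbb E\Delta_{m',\rho}\le1-a+o(1).
$$
Let $a$ increase to $\min\{1,\theta/\kappa\}$. $\square$

### C.2 Proof of Theorem 3.6

*Upper bound.* The claim is trivial if $\Lambda_*\le144$. Otherwise apply Corollary 3.2 with $\Lambda=\Lambda_*/144$. Its remainder is at most $\varepsilon/9+\varepsilon/2<\varepsilon$.

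*Lower bound.* This part holds for every $m$ and every $\rho>0$. Put $\tau=\lceil n/2+\varepsilon n\rceil\le n/2+2\varepsilon n$ and $k=\lfloor4\rho/\beta\rfloor+1$.

First take a constant algorithm, a uniform bit $\xi$, and $\ell(v,\xi)=1-\xi$. By Lemma A.3 and $T(\lceil n/2\rceil)\ge1/2$,
$$
\mathbb P(\Delta_{m,\rho}\ge\varepsilon)=T(\tau)\ge\tfrac12e^{-256n\varepsilon^2}.\tag{4}
$$
It remains to attain probability $e^{-9-1024\varepsilon\rho/\beta}$. If $k>\varepsilon n$, then (4) does so, because $256n\varepsilon^2<256\varepsilon k\le1024\varepsilon\rho/\beta+8$.

Assume now that $k\le\varepsilon n$. Let $J=\lfloor1/T(\tau)\rfloor\ge2$, and let $\xi$ be uniform on $\{0,1\}^J$. The counts $C_j=\sum_i\xi_i(j)$ are independent binomial variables. Define
$$
w(S)_j=\frac\beta2\Big(C_j-\max_{j'\ne j}C_{j'}\Big)_+,\qquad\ell(v,\xi)=1-\xi(j(v)),
$$
where $j(v)$ is the smallest index maximizing $v_j$. Every $v$ has risk $1/2$.

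We check stability. The vector $w(S)$ has at most one nonzero coordinate, and a replacement changes each count by at most one. If the outputs on two neighboring datasets are supported on a common coordinate, they differ by at most $\beta$. If they have different nonzero coordinates $j$ and $j'$, their distance is at most
$$
\tfrac\beta2\big[(C_j-C_{j'})+(C'_{j'}-C'_j)\big]\le\beta,
$$
where $C'$ denotes the counts of the second dataset.

Consider the event that one count $C_j$ is at least $\tau+k$ and all others are below $\tau$. On this event $w(S)_j>2\rho$, so $j(v)=j$ throughout the ball of radius $\rho$ around $w(S)$. Thus $M_{m,\rho}=1-C_j/n\le1/2-\varepsilon$. The event has probability
$$
J\,T(\tau+k)\,(1-T(\tau))^{J-1}\ge\frac1{2e}\,e^{-128\varepsilon k}\ge e^{-6-512\varepsilon\rho/\beta}.
$$
The first inequality uses $JT(\tau)\ge1/2$, $(1-T(\tau))^{J-1}\ge(1-1/J)^{J-1}\ge1/e$, and Lemma A.3. $\square$

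## D. Proof of the Characterization

For a loss $\ell$ and a forgetting rule $R$, let
$$
\Psi(\ell,R)=\mathbb E\,\ell(w(S),\xi')-\mathbb E\,\ell(v,\xi_{i_t}).
$$
Every rule gives a feasible perturbation, so $\mathbb E\Delta_{m,\rho}\le\Psi(\ell,R)$. This is at most the total variation distance in Theorem 3.7.

For the converse, let $W$ be the finite range of $w$. Restrict to losses that vanish outside $W\times\mathcal Z$ and to rules with values in $W$. For such a loss, the supremum defining $\phi_\rho$ is attained in $W$, since $\ell\ge0$ and $w(S)\in W$. Hence $\mathbb E\Delta_{m,\rho}=\min_R\Psi(\ell,R)$.

The restricted losses and rules form polytopes, and $\Psi$ is affine in each argument. Von Neumann's minimax theorem gives
$$
\max_\ell\min_R\Psi(\ell,R)=\min_R\max_\ell\Psi(\ell,R).
$$
The inner maximum on the right is the total variation distance. Thus some loss and some rule attain equality in the bound of the first paragraph. $\square$

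## E. Analysis of the Ranking

### E.1 Proof of Theorem 4.1

Write $w=w(S)$ and $k=\lceil m/m_0\rceil$. Split a batch of size $m$ into $k$ consecutive blocks, each of size at most $m_0$. Choose any perturbations $\delta_1,\dots,\delta_k$ of norm at most $\rho$, one per block. They lie in a subspace of some dimension $k'$ with $1\le k'\le k$. Let $u$ be uniform on the sphere of radius $2\rho\sqrt{k'}$ in this subspace.

Fix a block $j$ and a unit vector $e$ in the subspace with $\delta_j=\|\delta_j\|e$. Write $u=se+y$ with $y\perp e$. Then $\mathbb Es^2=4\rho^2$ and $\mathbb Es^4=\frac{3k'}{k'+2}(\mathbb Es^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|s|\ge\rho)\ge3/16$. For $g=\ell(\cdot,\xi)$,
$$
\mathbb Eg(w+u)\overset{(a)}\ge\tfrac12\mathbb Eg(w+se)\overset{(b)}=\tfrac14\mathbb E\big[g(w+se)+g(w-se)\big]\overset{(c)}\ge\tfrac3{64}\,g(w+\delta_j).
$$
Step (a) uses the symmetry $y\mapsto-y$ and the inequality $g(c)\le g(c+y)+g(c-y)$, which holds for nonnegative quasi-convex $g$. Step (b) uses the symmetry of $s$. Step (c) uses quasi-convexity again, since $w+\delta_j$ lies between $w-se$ and $w+se$ when $|s|\ge\rho$.

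Average over the batch, using $\delta_j$ for the examples in block $j$, and take the supremum over the $\delta_j$. Since $\|u\|\le2\rho\sqrt k$, this shows that $\phi_{2\rho\sqrt k}(S,B)$ is at least $3/64$ times the size-weighted average of $\phi_\rho$ over the blocks. By Lemma A.2(1), each block has expected value at least $M_{m_0,\rho}$. This proves the first claim.

The second follows from $2\rho_{m_0}\sqrt{\lceil m/m_0\rceil}\le3\rho_m$. $\square$

### E.2 Proof of Theorem 4.2

Use the distribution and algorithm in (3), whose output has zeroth coordinate equal to zero. Put $\gamma=5\beta\sqrt{m_0}>\rho_{m_0}$, and define
$$
\ell^{\rm good}(v,\xi)=\mathbf 1\{\langle v,e_0\rangle\ge\gamma\},\qquad\ell^{\rm lin}(v,\xi)=\mathbf 1\{\langle v,e_\xi\rangle\le0\},\qquad\ell^{\rm bad}=\max\{\ell^{\rm good},\ell^{\rm lin}\}.
$$
All three are quasi-convex. The good loss vanishes on every ball of radius less than $\gamma$ around $w(S)$. At $w(S)$, the other two equal one on every unseen example. This proves part 1 and the risk claim in part 3.

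For part 2, if $\rho\ge\gamma$, the perturbation $\gamma e_0$ makes both certificates equal to one. Suppose that $\rho<\gamma$ and the examples are distinct. The good certificate is zero. Making $s$ examples incur the bad loss requires $\|\delta\|^2\ge s\beta^2/2$. Hence the bad certificate is at most $2\gamma^2/(m\beta^2)=50m_0/m$.

For part 3, $\ell^{\rm lin}(w(S)+\delta,\xi_i)=1$ requires $\langle\delta,e_{\xi_i}\rangle^2\ge\beta^2/2$. Since $\xi_i$ is uniform and independent of $\delta$, we have $\mathbb E\langle\delta,e_{\xi_i}\rangle^2\le\rho^2/J$. Markov's inequality gives the claim. $\square$
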